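\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\BE}{\mathrm{BE}}
\newcommand{\GN}{\mathrm{GN}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\Opn}{O_p(n^{-1/2})}
\newcommand{\opn}{o_p(n^{-1/2})}

\begin{document}

\title{A Rayleigh-Quotient Proof of Consistency for the BESTAnP Sonar Pose Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider BESTAnP, the closed-form estimator of Sheng \emph{et al.} for the pose of a forward-looking sonar that observes $n$ known points. Its central theorem says that a bias-eliminated matrix and its lowest eigenvector are $\sqrt n$-consistent. The existing argument passes to a limit, imports an eigenvalue lemma, and then needs two perturbation bounds to recover the rate. We replace this chain with a single identity on an ellipsoid. The identity bounds the error of the estimated noise variance at finite $n$, and the same maximization shows that the eigenvector is an exact null vector. The only probability needed is Markov's and Chebyshev's inequalities. We also prove the two guarantees that the original paper obtains by citation: consistency of the translation, and asymptotic equivalence of one Gauss-Newton step to the global maximum likelihood estimate.
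\end{abstract}

\section{Introduction}

A 2D forward-looking sonar reports the range and azimuth of a target, but not its elevation. Recovering the sonar pose from such reports on $n$ known points is the acoustic-n-point (AnP) problem~\cite{wang}. Sheng \emph{et al.}~\cite{sheng} solve it with the BESTAnP algorithm, which computes the translation by linear least squares, computes the rotation from an eigenvector of a bias-eliminated matrix, and takes one Gauss-Newton (GN) step.

The main theorem proved in~\cite{sheng}, Theorem~2 there and here, is the $\sqrt n$-consistency of the rotation step. The difficulty is that two eigenproblems are nested: the first estimates the noise variance, and its output enters the matrix of the second. The proof in~\cite{sheng} identifies the limit of the first through a lemma from~\cite{cme}. It then carries the rate through both eigenproblems without a quantitative bound. Continuity alone does not preserve a rate, so a complete proof along this route also needs perturbation bounds for a generalized eigenvalue and for an eigenvector.

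In this letter, we prove the theorem for the unchanged estimator without the limit, the lemma, or a perturbation theorem. Our contributions are the following:
\begin{itemize}
\item \textbf{One maximization for both eigenproblems.} The variance estimate is the reciprocal of the maximum of a quadratic form on an ellipsoid. Its error can be read off from one identity there. The maximizer is a null vector of the bias-eliminated matrix, which gives the rotation error in one more line.
\item \textbf{Explicit hypotheses.} We state the regularity conditions that are implicit in~\cite{sheng}. The point distribution need not converge, and consistency uses only four moments of the noise.
\item \textbf{A complete account of the algorithm.} We also prove Theorems~1 and~3 of~\cite{sheng}. The latter is proved for the maximum likelihood (ML) problem on all of $\mathrm{SO}(3)\times\mathbb R^3$, where the cost has poles.
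\end{itemize}
Appendices~\ref{app:t}--\ref{app:r} contain the entire proof of the main theorem. Appendix~\ref{app:gn} serves only the GN result.

\section{Related Works}

\subsection{Bias Elimination for Pose Estimation}
The translation step of BESTAnP comes from range-based localization~\cite{range}. Noise variance estimation by a generalized eigenvalue was used for rational systems in~\cite{mu}, and later for camera pose~\cite{cpnp}, camera motion~\cite{cme}, and bearing-only localization~\cite{hu}. The closest proofs to ours are those in~\cite{sheng} and~\cite{cme}, both of which obtain the eigenvector rate from continuity. We keep the moment expansion of~\cite{sheng} and the least-squares computation of~\cite{range}, and replace the spectral part.

\subsection{Tools from Statistics and Matrix Analysis}
Estimation by an extremal ratio of quadratic forms is classical, for example in limited-information ML~\cite{anderson} and total least squares. Shklyar~\cite{shklyar} proves consistency of the latter through eigenvector perturbation lemmas for matrix pencils. Our comparison of Rayleigh quotients follows the idea of relative perturbation theory~\cite{barlow}, and our eigenvector estimate is the simplest case of the residual argument of Davis and Kahan~\cite{davis}. These devices are standard. Our observation is that their elementary forms suffice here.

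The one-step principle is also classical~\cite{lehmann}. The least-squares theory of Jennrich~\cite{jennrich} assumes a continuous model on a compact parameter set, so it does not directly cover the global AnP problem. We use the basic inequality and a finite net, as in~\cite{geer}, and count the net by the hyperplane recursion familiar from~\cite{cover}.

\section{Problem Formulation}

A star marks a true value, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $Z_n=O_p(a_n)$ if $Z_n/a_n$ is bounded in probability, and $Z_n=o_p(a_n)$ if it tends to zero in probability. An estimator is \emph{$\sqrt n$-consistent} if its error is $\Opn$. The abbreviation w.h.p.\ means with probability tending to one. The proofs show that all estimators below are defined w.h.p.; their values otherwise are immaterial.

\subsection{Measurement Model}
For a pose $X=(\bm R,\bm t)\in\mathrm{SO}(3)\times\mathbb R^3$, let $\bm r_1,\bm r_2$ be the first two columns of $\bm R$, stacked as $\bm r=[\bm r_1;\bm r_2]$. Fix known points $\bm p_1,\bm p_2,\ldots$ and put
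\[
\bm u_i=\bm p_i-\bm t^*,\qquad
y_i^*=\tan\theta_i^*=\frac{\bm r_2^{*\top}\bm u_i}{\bm r_1^{*\top}\bm u_i}.
\]
The measured range and tangent of the azimuth are
\[
d_i=\|\bm u_i\|+\epsilon_{d_i},\qquad y_i=y_i^*+\epsilon_{\theta_i},
\]
where all noises are independent centered Gaussians, with unknown variances $\sigma_d^2>0$ and $\sigma_\theta^2>0$, respectively.

Let $\bm A$ and $\bm B^*$ have the rows $[-2\bm p_i^\top,\ 1]$ and $[y_i^*\bm u_i^\top,\ -\bm u_i^\top]$ for $i\le n$. Then $\bm Q^*=\bm B^{*\top}\bm B^*/n$ satisfies $\bm Q^*\succeq0$ and $\bm Q^*\bm r^*=\bm 0$.

\subsection{Regularity Conditions}
In~\cite{sheng}, the points lie in the sonar's field of view, are non-coplanar, and are generic in the sense that $\operatorname{rank}\bm B^*=5$. We use the asymptotic form of these conditions.

\begin{assumption}\label{as:view}
There is $L$ such that $\|\bm u_i\|\le L$, $|y_i^*|\le L$, and $\bm r_1^{*\top}\bm u_i>0$ for all $i$.
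\end{assumption}

\begin{assumption}\label{as:rank}
There is $\gamma>0$ such that, for all large $n$, the smallest eigenvalue of $\bm A^\top\bm A/n$ and the second smallest eigenvalue of $\bm Q^*$ are at least $\gamma$.
\end{assumption}

The proof in~\cite{sheng} treats the moment matrices as convergent. Assumption~\ref{as:rank} holds whenever the two limits have ranks $4$ and $5$, and it also allows sequences with no limit.

Rank conditions at each finite $n$ would not suffice. Suppose that a few generic points are followed by points on a single ray from $\bm t^*$. Turning the sonar slightly about this ray shifts only finitely many Gaussian means. The two laws of the data sequence are then equivalent, and no estimator is consistent for both poses.

Both assumptions are in force from now on.

\section{Analysis of BESTAnP}
We take the three stages of the algorithm in order, with the theorem numbering of~\cite{sheng}.

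\subsection{Consistency of the Translation Estimate}
Let $b_i=d_i^2-\|\bm p_i\|^2$ and $\hat{\bm x}=(\bm A^\top\bm A)^{-1}\bm A^\top\bm b$. The algorithm sets
\[
\hat{\bm t}^{\BE}=[\hat{\bm x}]_{1:3},\qquad
\hat\sigma_d^2=[\hat{\bm x}]_4-\|\hat{\bm t}^{\BE}\|^2 .
\]

\begin{theorem}\label{th:t}
The errors $\hat{\bm t}^{\BE}-\bm t^*$ and $\hat\sigma_d^2-\sigma_d^2$ are $\Opn$.
\end{theorem}
Appendix~\ref{app:t} gives the computation.

\subsection{Consistency of the Rotation Estimate}
Put $\hat{\bm u}_i=\bm p_i-\hat{\bm t}^{\BE}$ and $\bm Y_i=[y_i,-1]^\top[y_i,-1]$. In Kronecker notation, the algorithm forms
\begin{gather*}
\bm Q=\frac1n\sum_{i=1}^n\bm Y_i\otimes\hat{\bm u}_i\hat{\bm u}_i^\top,\\
\bm S=\frac1n\sum_{i=1}^n\operatorname{diag}(1,0)\otimes\hat{\bm u}_i\hat{\bm u}_i^\top,\\
\hat\sigma_\theta^2=1/\lambda_{\max}(\bm Q^{-1}\bm S),\qquad
\bm Q^{\BE}=\bm Q-\hat\sigma_\theta^2\bm S .
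\end{gather*}
The estimate $\hat{\bm r}^{\BE}$ is an eigenvector of length $\sqrt2$ for the smallest eigenvalue of $\bm Q^{\BE}$. Its sign is fixed by the cosine test of~\cite{sheng}, which places the first point in front of the sonar. That is, $(\hat{\bm r}^{\BE},\hat{\bm t}^{\BE})$ must satisfy
\begin{equation}\label{eq:sign}
\bm r_1^\top(\bm p_1-\bm t)>0 .
\end{equation}

The following deterministic statement handles both eigenproblems.

\begin{lemma}\label{le:key}
Let $\bm E=\bm Q-\bm Q^*-\sigma_\theta^2\bm S$. If $\bm Q\succ0$, then
\[
\left|\frac{\sigma_\theta^2}{\hat\sigma_\theta^2}-1\right|
\le\frac{\|\bm E\|}{\lambda_{\min}(\bm Q)}
\quad\text{and}\quad
\bm Q^{\BE}\hat{\bm r}^{\BE}=\bm 0 .
\]
\end{lemma}
We prove it in Appendix~\ref{app:key}. Once $\bm E$ is known to be small, it yields the main theorem.

\begin{theorem}\label{th:r}
The errors $\hat\sigma_\theta^2-\sigma_\theta^2$, $\bm Q^{\BE}-\bm Q^*$, and $\hat{\bm r}^{\BE}-\bm r^*$ are all $\Opn$.
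\end{theorem}
See Appendix~\ref{app:r} for the proof. The statement includes both Lemma~1 and Theorem~2 of~\cite{sheng}.

The algorithm next forms $\bm M=[\hat{\bm r}_1^{\BE},\hat{\bm r}_2^{\BE},\hat{\bm r}_1^{\BE}\times\hat{\bm r}_2^{\BE}]$, with singular value decomposition $\bm U\bm\Sigma\bm V^\top$. It returns $\hat{\bm R}^{\BE}=\bm U\operatorname{diag}(1,1,\det(\bm U\bm V^\top))\bm V^\top$, which is a rotation nearest to $\bm M$ in the Frobenius norm~\cite{umeyama}. Since $\bm R^*$ is a competing rotation and the cross product is bilinear,
\begin{equation}\label{eq:R}
\|\hat{\bm R}^{\BE}-\bm R^*\|_F\le2\|\bm M-\bm R^*\|_F=\Opn .
\end{equation}

\subsection{Optimality of the Gauss-Newton Step}
Define the normalized predictions $\bm m(X)\in\mathbb R^{2n}$ by
\[
m_i=\frac{\|\bm p_i-\bm t\|}{\sigma_d},\qquad
m_{n+i}=\frac{\bm r_2^\top(\bm p_i-\bm t)}{\sigma_\theta\,\bm r_1^\top(\bm p_i-\bm t)} .
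\]
Stacking the $d_i/\sigma_d$ and $y_i/\sigma_\theta$ gives $\bm z=\bm m(X^*)+\bm\epsilon$, with $\bm\epsilon\sim\mathcal N(\bm 0,\bm I_{2n})$. The ML problem minimizes $\|\bm z-\bm m(X)\|^2$ over all poses at which $\bm m$ is defined. This cost is invariant under $\bm r\mapsto-\bm r$, so it too needs a sign convention. We let $\hat X^{\ML}$ be any global minimizer satisfying~\eqref{eq:sign}.

For $\bm\delta=[\bm s;\bm\tau]\in\mathbb R^6$, write $X\oplus\bm\delta=(\bm R\exp(\bm s^\wedge),\bm t+\bm\tau)$, where $\bm s^\wedge\bm v=\bm s\times\bm v$. Let $\bm J=\bm J(X)$ be the Jacobian of $\bm\delta\mapsto\bm m(X\oplus\bm\delta)$ at zero, and let $\bm J^*=\bm J(X^*)$. A GN step with weight $\bm W$ is
\[
G_{\bm W}(X)=X\oplus(\bm J^\top\bm W\bm J)^{-1}\bm J^\top\bm W(\bm z-\bm m(X)).
\]
BESTAnP outputs $\hat X^{\GN}=G_{\hat{\bm W}}(\hat{\bm R}^{\BE},\hat{\bm t}^{\BE})$, where
\[
\hat{\bm W}=\operatorname{diag}\big((\sigma_d^2/\hat\sigma_d^2)\bm I_n,\ (\sigma_\theta^2/\hat\sigma_\theta^2)\bm I_n\big).
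\]
The unknown variances cancel in this step.

For ML optimality, \cite{sheng} appeals to unspecified regularity conditions. The only further condition we use is a minimum depth, which makes the model uniformly smooth near $X^*$.

\begin{theorem}\label{th:gn}
Suppose that $\inf_i\bm r_1^{*\top}\bm u_i>0$. Then $\hat X^{\ML}$ exists w.h.p., and
\[
\hat X^{\GN}-\hat X^{\ML}=\opn .
\]
Both estimates equal $X^*\oplus\bm\xi$ up to $\opn$, where $\bm\xi=(\bm J^{*\top}\bm J^*)^{-1}\bm J^{*\top}\bm\epsilon$.
\end{theorem}
The proof occupies Appendix~\ref{app:gn}. The vector $\bm\xi$ is exactly Gaussian, and its covariance $(\bm J^{*\top}\bm J^*)^{-1}$ is the Cram\'er-Rao bound. Thus both estimators attain this bound asymptotically in distribution.

\section{Conclusion and future work}
The two eigenproblems in BESTAnP amount to one maximization on an ellipsoid. Treating them together proves $\sqrt n$-consistency directly, with no limiting matrix. Lemma~\ref{le:key} uses only that $\bm Q^*$ is positive semidefinite and singular and that $\bm S$ is positive semidefinite and nonzero, so it also applies to the estimator of~\cite{cme}. A natural next step is to combine it with concentration bounds and obtain confidence regions for moderate numbers of points.

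\appendices

\section{Proof of Theorem~\ref{th:t}}\label{app:t}
By Chebyshev's inequality, an average of $n$ independent centered variables with bounded variances is $\Opn$. We apply this entrywise to vectors and matrices.

Put $\bm x^*=[\bm t^*;\|\bm t^*\|^2+\sigma_d^2]$. Then $\bm b=\bm A\bm x^*+\bm w$, where the $w_i=2\|\bm u_i\|\epsilon_{d_i}+\epsilon_{d_i}^2-\sigma_d^2$ are independent and centered with bounded variances. The rows of $\bm A$ are bounded, so
\[
\|\hat{\bm x}-\bm x^*\|\le\gamma^{-1}\|\bm A^\top\bm w/n\|=\Opn .
\]
Both claims follow. \hfill$\square$

\section{Proof of Lemma~\ref{le:key}}\label{app:key}
Since $\bm Q\ne\bm0$, also $\bm S\ne\bm0$. By Rayleigh's principle, $1/\hat\sigma_\theta^2$ is the maximum of $\bm v^\top\bm S\bm v$ on the ellipsoid $\bm v^\top\bm Q\bm v=1$. On this ellipsoid,
\begin{equation}\label{eq:key}
\sigma_\theta^2\,\bm v^\top\bm S\bm v=(1-\bm v^\top\bm Q^*\bm v)-\bm v^\top\bm E\bm v .
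\end{equation}
The term in parentheses has maximum $1$, attained at a multiple of $\bm r^*$, and $|\bm v^\top\bm E\bm v|\le\|\bm E\|/\lambda_{\min}(\bm Q)$. Maximizing~\eqref{eq:key} gives the first claim.

On the same ellipsoid, $\bm v^\top\bm Q^{\BE}\bm v=1-\hat\sigma_\theta^2\,\bm v^\top\bm S\bm v$ has minimum $0$. Hence $\lambda_{\min}(\bm Q^{\BE})=0$, which is the second claim. \hfill$\square$

\section{Proof of Theorem~\ref{th:r}}\label{app:r}
\emph{Moments.} Replacing $\hat{\bm u}_i$ by $\bm u_i$ changes $\bm Q$ and $\bm S$ by $\Opn$. This follows from Theorem~\ref{th:t}, since $\|\bm u_i\|\le L$ and $\frac1n\sum_i\|\bm Y_i\|$ has bounded mean. Then, by Chebyshev's inequality, both $\bm Q$ and $\bm Q^*+\sigma_\theta^2\bm S$ are within $\Opn$ of
\[
\bm P=\frac1n\sum_{i=1}^n
\begin{bmatrix}y_i^{*2}+\sigma_\theta^2&-y_i^*\\-y_i^*&1\end{bmatrix}
\otimes\bm u_i\bm u_i^\top ,
\]
whose $2\times2$ factors are the means of the $\bm Y_i$. These factors have determinant $\sigma_\theta^2$ and bounded trace, so they are uniformly positive definite. Also $\frac1n\sum_i\bm u_i\bm u_i^\top\succeq\frac\gamma4\bm I$, because $\bm u_i^\top\bm v$ is the $i$th entry of $\bm A[-\bm v/2;-\bm v^\top\bm t^*]$. Thus $\bm P\succeq c\bm I$ for a constant $c>0$. We conclude that $\bm E=\Opn$ and that $\bm Q\succeq\frac c2\bm I$ w.h.p.

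\emph{Variance and matrix.} Lemma~\ref{le:key} now gives $\hat\sigma_\theta^2-\sigma_\theta^2=\Opn$, and therefore
\[
\bm Q^{\BE}-\bm Q^*=\bm E+(\sigma_\theta^2-\hat\sigma_\theta^2)\bm S=\Opn .
\]

\emph{Eigenvector.} Let $\bm r_\perp$ denote the component of $\bm r$ orthogonal to $\bm r^*$. Assumption~\ref{as:rank} and $\bm Q^{\BE}\hat{\bm r}^{\BE}=\bm0$ give
\[
\gamma\|\hat{\bm r}^{\BE}_\perp\|\le\|\bm Q^*\hat{\bm r}^{\BE}\|
=\|(\bm Q^*-\bm Q^{\BE})\hat{\bm r}^{\BE}\| ,
\]
which is $\Opn$. For any $\bm r$ of length $\sqrt2$,
\begin{equation}\label{eq:angle}
\min_\pm\|\bm r\pm\bm r^*\|\le\sqrt2\,\|\bm r_\perp\| ,
\end{equation}
since $1-|\cos\alpha|\le\sin^2\alpha$ for the angle $\alpha$ between $\bm r$ and $\bm r^*$. So one of the two signs of the eigenvector has error $\Opn$. For this sign, the left side of~\eqref{eq:sign} tends in probability to $\bm r_1^{*\top}\bm u_1>0$, and the test selects it w.h.p. \hfill$\square$

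\section{Proof of Theorem~\ref{th:gn}}\label{app:gn}
Write $\bm\Delta=\bm m(X)-\bm m(X^*)$. The first two lemmas place the ML estimate near $X^*$. The third shows that a GN step sends all nearby poses to the same place, to first order.

\begin{lemma}\label{le:fit}
W.h.p., every pose whose cost is at most that of $X^*$ satisfies $\|\bm\Delta\|\le27\sqrt{\log n}$.
\end{lemma}
\begin{proof}
Let $f(N,D)$ be the largest number of sign patterns in $\{-,0,+\}^N$ that $N$ linear forms on $\mathbb R^D$ can realize. A pattern of the first $N-1$ forms is realized on a convex set. It can therefore extend in several ways only if the last form is nonzero and its kernel meets this set. Hence
\[
f(N,D)\le f(N-1,D)+2f(N-1,D-1).
\]
As $f(0,D)=f(N,0)=1$, induction gives $f(N,D)\le(2N+1)^D$.

For every pose with $\|\bm\Delta\|\le n$, round the entries of $\bm\Delta$ down to multiples of $1/n$. Let $\mathcal V$ be the resulting nonrandom set. A rounded vector is determined by the $O(n^3)$ comparisons $\Delta_j\ge k/n$, with integers $|k|\le n^2$. Each comparison is decided by the signs of at most two of the expressions
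\[
\|\bm p_i-\bm t\|^2-c^2,\quad \bm r_1^\top(\bm p_i-\bm t),\quad(\bm r_2-c\bm r_1)^\top(\bm p_i-\bm t),
\]
where $i$ and $c$ depend only on the comparison. These are linear forms in the $13$ numbers
\[
(1,\ \bm t,\ \|\bm t\|^2,\ \bm r_1,\ \bm r_2,\ \bm r_1^\top\bm t,\ \bm r_2^\top\bm t),
\]
so $|\mathcal V|=O(n^{39})$. Put $K=9\sqrt{\log n}$. For fixed $\bm v$, we have $\mathbb P(\bm\epsilon^\top\bm v>K\|\bm v\|)\le e^{-K^2/2}\le n^{-40}$. Thus, w.h.p., $\bm\epsilon^\top\bm v\le K\|\bm v\|$ for all $\bm v\in\mathcal V$. Also $\|\bm\epsilon\|\le2\sqrt n$ w.h.p.

On these events, let $\|\bm\epsilon-\bm\Delta\|\le\|\bm\epsilon\|$ and $n\ge16$. Then $\|\bm\Delta\|\le4\sqrt n\le n$, so $\bm\Delta$ has a rounding $\bm v\in\mathcal V$ with $\|\bm\Delta-\bm v\|\le\sqrt{2/n}$. Therefore
\begin{align*}
\|\bm\Delta\|^2\le2\bm\epsilon^\top\bm\Delta
&\le2K\|\bm v\|+2\|\bm\epsilon\|\,\|\bm\Delta-\bm v\|\\
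&\le2K(\|\bm\Delta\|+1)+6 .
\end{align*}
Since $K\ge2$, this forces $\|\bm\Delta\|\le3K$.
\end{proof}

\begin{lemma}\label{le:stable}
There are constants $\rho_0,C>0$ such that, for all large $n$, every pose with $\rho:=\|\bm\Delta\|/\sqrt n\le\rho_0$ satisfies
\[
\|\bm t-\bm t^*\|+\min_\pm\|\bm r\pm\bm r^*\|\le C\rho .
\]
\end{lemma}
\begin{proof}
Put $e=\|\bm t-\bm t^*\|$. The $i$th entry of the vector $\bm A[\bm t-\bm t^*;\|\bm t\|^2-\|\bm t^*\|^2]$ is
\[
\|\bm p_i-\bm t\|^2-\|\bm u_i\|^2=\sigma_d\Delta_i(\|\bm p_i-\bm t\|+\|\bm u_i\|).
\]
Hence $\sqrt\gamma\,e\le\sigma_d\rho(2L+e)$. With $\rho_0=\sqrt\gamma/(2\sigma_d)$, we get $e\le4L\sigma_d\rho/\sqrt\gamma$. Next, the $i$th entry of $\bm B^*\bm r$ is
\[
-\sigma_\theta\Delta_{n+i}\,\bm r_1^\top(\bm p_i-\bm t)+(y_i^*\bm r_1-\bm r_2)^\top(\bm t-\bm t^*).
\]
Hence $\sqrt\gamma\,\|\bm r_\perp\|\le\sigma_\theta\rho(L+e)+(L+1)e$. Now use~\eqref{eq:angle}.
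\end{proof}

\begin{lemma}\label{le:step}
Assume the minimum depth condition. Let $X=X^*\oplus\bm\delta$ with $\bm\delta=o_p(n^{-1/4})$, and let $\bm W=\operatorname{diag}(w_1\bm I_n,w_2\bm I_n)$ with $w_1,w_2=1+o_p(1)$. Both may depend on the data. Then
\[
G_{\bm W}(X)=(X^*\oplus\bm\xi)+\opn .
\]
\end{lemma}
\begin{proof}
On a fixed compact neighborhood $\mathcal U$ of $X^*$, all depths and ranges are bounded away from zero. The derivatives of the $m_j$ up to order three are thus bounded on $\mathcal U$, uniformly in $j$ and $n$.

Apply Lemma~\ref{le:stable} to $X^*\oplus\lambda[\bm s;\bm\tau]$, divide by $\lambda$, and let $\lambda\downarrow0$. The first two columns of $\bm R^*\bm s^\wedge$ have total squared length $\|\bm s\|^2+s_3^2$, so $\|\bm s\|+\|\bm\tau\|\le C\|\bm J^*[\bm s;\bm\tau]\|/\sqrt n$. Consequently, $\bm J^{*\top}\bm J^*/n\succeq C^{-2}\bm I$ and $\bm\xi=\Opn$.

By Taylor's formula, row $j$ of $\bm J=\bm J(X)$ is $\bm J_j^*+\bm\delta^\top\bm D_j+O(\|\bm\delta\|^2)$, with bounded nonrandom matrices $\bm D_j$. Over either block of $n$ indices, the averages of $\epsilon_j\bm J_j^*$ and $\epsilon_j\bm D_j$ are $\Opn$, and the average of $|\epsilon_j|$ is $O_p(1)$. Hence
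\begin{align*}
\bm J^\top\bm W\bm J/n&=\bm J^{*\top}\bm J^*/n+o_p(1),\\
\bm J^\top\bm W\bm\epsilon/n&=\bm J^{*\top}\bm\epsilon/n+\opn .
\end{align*}
Since $X^*=X\oplus(-\bm\delta)$, we also have, uniformly in each entry,
\[
\bm z-\bm m(X)=\bm\epsilon-\bm J\bm\delta+O(\|\bm\delta\|^2).
\]
The GN increment is therefore $\bm h=\bm\xi-\bm\delta+\opn$. Finally, $(X^*\oplus\bm\delta)\oplus\bm h$ differs from $X^*\oplus(\bm\delta+\bm h)$ by $O(\|\bm\delta\|^2+\|\bm h\|^2)=\opn$.
\end{proof}

We now prove the theorem. By Lemmas~\ref{le:fit} and~\ref{le:stable}, w.h.p.\ every pose that satisfies~\eqref{eq:sign} and costs no more than $X^*$ lies within $O(\sqrt{(\log n)/n})$ of $X^*$. Here~\eqref{eq:sign} rules out the alternative that $\bm r$ is near $-\bm r^*$. The minimum of the cost over $\mathcal U$ is then global, so $\hat X^{\ML}$ exists. Every choice of it is an interior stationary point, and hence a fixed point of $G_{\bm I}$. Lemma~\ref{le:step} gives
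\[
\hat X^{\ML}=(X^*\oplus\bm\xi)+\opn .
\]
By Theorems~\ref{th:t} and~\ref{th:r} and~\eqref{eq:R}, Lemma~\ref{le:step} also applies to $(\hat{\bm R}^{\BE},\hat{\bm t}^{\BE})$ with weight $\hat{\bm W}$. It gives the same expansion for $\hat X^{\GN}$. \hfill$\square$

\end{document}
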